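\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter
\title{Market Penetration Beyond the Crowdfunding Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Market Penetration Beyond the Crowdfunding Game}
\institute{}
\maketitle

\begin{abstract}
In the crowdfunding game of Arieli, Koren and Smorodinsky, consumers with binary signals of accuracy $p$ pledge for a product of unknown common value, and the best all-or-nothing threshold sells to an expected share $\frac1{2p}$ of a large market. We determine how much more can be sold by any voluntary mechanism at the same price, allowing many rounds, communication and selective disclosure. We compare best equilibria in large populations. In the original model the optimum is $\max\{\frac1{2p},\frac12+p(1-p)\}$, so the threshold is optimal exactly when $p\le 1/\sqrt2$. We then allow any prior and any finite, conditionally IID signals with monotone likelihood ratios. If the product is worth $0$ or $1$ and costs $\tau$, the threshold secures a fraction $(1+\sqrt\tau)/2$ of the optimum. If the product has $d$ possible values and the threshold sells to a share $A$, no mechanism sells to more than $A(d-(d-1)A^{1/(d-1)})$. The first bound is tight for every $\tau$, and the second for every $d$ and $A$. Without monotone likelihood ratios, three values suffice for an unbounded ratio.

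\keywords{Crowdfunding, Market Penetration, Information Design, Approximation}
\end{abstract}

\section{Introduction}

A firm that runs a crowdfunding campaign often cares most about the number of backers it attracts, since this is the figure it will show to later investors. The campaign threshold helps. Pledges are collected only when many consumers like the product, so a doubtful consumer is insured by her peers and may pledge against her own information. Arieli, Koren and Smorodinsky \cite{AKS17} measure this effect by the \emph{market penetration index}, the expected share of the population that ends up buying. In their model, where signals have accuracy $p$, the best threshold raises the index from $\frac12$ to $\frac1{2p}$ in a large population.

A threshold is only one way to use the information of the crowd. A platform could let some consumers move first, run several rounds, host a discussion, or show different consumers different summaries of the pledges so far. It could also let each backer choose the conditions under which her pledge is collected. The bound $\frac1{2p}$ says nothing about these designs.

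We ask how much they can add. We keep the price fixed and participation voluntary, and place no other restriction on the mechanism. Already in the original model the threshold can be beaten. Our main results give the exact worst-case size of the improvement for general monotone signals, a setting that \cite{AKS17} leaves open.

\subsection{A motivating example}\label{sec:example}

In the model of \cite{AKS17}, which we call the \emph{original model}, a purchase yields $1$ or $-1$ with equal probabilities. Given this value, each of $n$ players independently receives a signal, high or low, that is correct with probability $p\in(\frac12,1)$. Take $p=0.75$, so that the limit of the threshold game is $\frac23$.

Now remove the threshold and appoint a \emph{lead backer}. She decides first and in public. All other players then decide simultaneously, and every pledge is collected. The lead backer follows her signal, so each follower knows two signals. If they conflict, her posterior is $\frac12$ and she is willing to buy. It is therefore an equilibrium for a follower to buy unless both signals are low. She then buys with probability $\frac12+p(1-p)$, and the penetration is
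\begin{equation}\label{eq:lead}
\frac12+\frac{n-1}{n}\,p(1-p).
\end{equation}
For $p=0.75$ this exceeds $\frac23$ once $n\ge10$, and it tends to $\frac{11}{16}$.

The source of the gain is simple. When a threshold is missed nobody buys, not even the optimists. The bad news conveyed by the lead backer is mild enough for the optimists to stay. The example breaks ties in favor of the firm, but Proposition \ref{prop:V} gives a way to approach the same value in which almost all sales are to players who strictly prefer to buy.

\subsection{Main findings}

Let $A$ be the limit penetration of the best threshold, and $V$ that of the best mechanism, each at its best equilibrium. There are finitely many states and signals, and signals are IID given the state. Except in the last item, signals have monotone likelihood ratios.
\begin{itemize}
\item In the original model $V=\max\{\frac1{2p},\frac12+p(1-p)\}$. Nothing beats the threshold when $p\le1/\sqrt2$, and nothing beats the lead backer when $p\ge1/\sqrt2$ (Theorem \ref{thm:original}).
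\item If the product is worth $0$ or $1$, we find the worst case of $V/A$ over all signal distributions, for every prior and every price $\tau$. Over all priors, the tight guarantee is
$$A\ge\frac{1+\sqrt\tau}{2}\,V,$$
which is about $85.4\%$ at $\tau=\frac12$. At the prior and price of the original model the tight guarantee is about $86.1\%$ (Theorem \ref{thm:two}).
\item If the product has $d$ possible values, then $V\le A(d-(d-1)A^{1/(d-1)})$, and this curve is tight at every point. Thus the worst ratio $V/A$ is exactly $d$, and the worst gap $V-A$ over all $d$ is exactly $1/e$ of the market (Theorem \ref{thm:many}).
\item Without monotone likelihood ratios, the ratio is unbounded already for $d=3$ (Theorem \ref{thm:unordered}).
\end{itemize}
Worst cases are understood as suprema.

\subsection{Related Literature}

The closest work is that of Arieli, Koren and Smorodinsky. After \cite{AKS17} they extended the analysis of the threshold game with binary signals to general priors and prices \cite{AKS18}, and went on to study pricing and welfare \cite{AKS24}. Amir, Hoter and Koren \cite{AHK25} test the model in an experiment. Cong and Xiao \cite{CX23} and Ban and Koren \cite{BK20} study thresholds with sequential pledges, and Ellman and Hurkens \cite{EH25} add costly information. These papers analyze particular campaign formats. To our knowledge, the penetration of the threshold has not been compared with that of all mechanisms. The idea of letting a few consumers move first in order to influence the rest appears in Sgroi \cite{Sgroi02}.

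Our analysis passes through Bayesian persuasion \cite{KG11} of a privately informed receiver. Kolotilin \cite{Kol18} treats this problem by linear programming. Guo and Shmaya \cite{GS19} show that optimal disclosure has a nested-interval form and that the sender gains nothing by eliciting the receiver's type. The upper bound in Proposition \ref{prop:V} is a finite version of their result, which we prove for completeness. A single receiver with two states and two signals is a standard example in this literature (see \cite{BM19,Kol18}), so we claim no novelty for the value of the program behind Theorem \ref{thm:original}. The content of that theorem is that this value is the limit of crowdfunding, and that two simple campaigns attain it. Our main contribution is the pair of tight comparisons in Theorems \ref{thm:two} and \ref{thm:many}.

These comparisons follow the `simple versus optimal' approach of Hartline and Roughgarden \cite{HR09}, and our extremal examples are analogues of the equal-revenue distribution of auction theory. Approximation guarantees are known for other persuasion problems, for instance with few messages \cite{GHHS21} or a boundedly rational receiver \cite{FHTW26}. Theorem \ref{thm:unordered} transfers to crowdfunding a construction of Hart and Nisan \cite{HN19}, which builds on Briest et al.\ \cite{BCKW15}.

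Section \ref{sec:model} sets up the model and characterizes $A$ and $V$. Section \ref{sec:asym} compares them, Section \ref{sec:finite} treats finite populations, and Section \ref{sec:conc} closes with some remarks. Full proofs are in Appendix \ref{sec:proofs}.

\section{Campaigns and Mechanisms}\label{sec:model}

An \emph{environment} has states $\omega\in\{1,\dots,d\}$ with prior probabilities $\pi_\omega>0$, and signals $s\in\{1,\dots,m\}$, where $d,m\ge2$. In state $\omega$ a buyer receives $v_\omega$, the value of the product net of its price. A player who does not buy receives $0$. We assume that $v_1<\dots<v_d$, that $v_1<0<v_d$, and that no $v_\omega$ is zero. A state is \emph{good} if $v_\omega>0$ and \emph{bad} otherwise.

Given $\omega$, each of $n$ players independently receives signal $s$, her \emph{type}, with probability $f(s|\omega)>0$. Unless stated otherwise, signals have \emph{monotone likelihood ratios}: for $s<t$, the ratio $f(t|\omega)/f(s|\omega)$ is strictly increasing in $\omega$. With two states this only says that signals are listed in order of optimism, with equivalent signals merged. The firm has no information of its own.

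\begin{definition}
A \emph{mechanism} gives each player a finite set of plans, and maps each profile of plans to a lottery over sets of buyers. Each player has an \emph{opt-out} plan under which she is never a buyer. The \emph{market penetration} of a strategy profile is the expected number of buyers divided by $n$.
\end{definition}

Players choose plans after seeing their signals. A plan may be a strategy in a finite extensive-form game with chance moves. The definition therefore covers waiting, withdrawal of pledges, cheap talk, and public or private messages from the platform.

\begin{definition}
A \emph{one-shot campaign} is a mechanism in which each player has just two plans, pledging and opting out. The \emph{crowdfunding game} $\Gamma(B,n)$ is the one-shot campaign in which the pledgers buy if there are at least $B$ of them, and nobody buys otherwise.
\end{definition}

\subsection{Equilibrium}

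Equilibrium means Bayes-Nash equilibrium, so our upper bounds apply to all its refinements. Fix the strategies of the other players. A plan of player $i$ then induces an \emph{allocation} $x\in[0,1]^d$, where $x_\omega$ is the probability that she buys in state $\omega$. By conditional independence, $x$ does not depend on her own signal. Define
$$u_s(x)=\sum_\omega\pi_\omega f(s|\omega)v_\omega x_\omega,\qquad r_s(x)=\sum_\omega\pi_\omega f(s|\omega)x_\omega,\qquad R_c(x)=\sum_{s\ge c}r_s(x).$$
Up to a positive factor, $u_s(x)$ is the payoff of type $s$. The quantity $R_c(x)$ is the probability of a sale when the types $s\ge c$ take $x$. Let $\one$ be the all-ones allocation, and set
\begin{align}
A&=\max\big\{R_c(x):\ 1\le c\le m,\ x\in[0,1]^d,\ u_c(x)\ge0\big\},\label{eq:A}\\
V&=\max\Big\{\sum_{c=1}^mR_c(y^c):\ y^c\ge0\text{ and }u_c(y^c)\ge0\text{ for all }c,\ \sum_{c=1}^m y^c\le\one\Big\}.\label{eq:V}
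\end{align}
Clearly $0<A\le V\le1$. The next two propositions show that these are the limits described in the introduction.

\begin{proposition}\label{prop:A}
For every $n$, every equilibrium of every one-shot campaign has penetration at most $A$. There are thresholds $B_n$ and symmetric equilibria of $\Gamma(B_n,n)$ whose penetration tends to $A$.
\end{proposition}

Thus asymmetric equilibria, weighted or random thresholds, and rationing do not improve on the limit of the plain crowdfunding game.\footnote{With binary signals, \eqref{eq:A} is the larger of two terms, one for each $c$. The formula for moderate prices in Theorem 6 of the arXiv version of \cite{AKS18} is the term $c=1$, which is not always the larger. With prior $0.2$, accuracy $0.9$ and price $0.5$ it equals $2/9$, while $B=1$ yields $0.26$.}

In a \emph{pilot mechanism}, $\lceil\sqrt n\rceil$ players first play a crowdfunding game among themselves. The platform hides the result from the other players and makes a public announcement, drawn according to the number of pledges. Each remaining player then buys or declines, with no threshold.

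\begin{proposition}\label{prop:V}
For every $n$, every equilibrium of every mechanism has penetration at most $V$. There are pilot mechanisms with equilibria whose penetration tends to $V$.
\end{proposition}

The number of pledges in the pilot nearly reveals the state. The platform can therefore announce $c$ with probability close to $y^c_\omega$ in state $\omega$, after which all types $s\ge c$ buy. In these terms, a threshold is a disclosure policy that makes sales after only one of its announcements.

\section{Asymptotic Analysis}\label{sec:asym}

\subsection{Two States}

Write the states as $L<H$. We normalize $v_L=-\tau$ and $v_H=1-\tau$, so that the product is worth $0$ or $1$ and costs $\tau\in(0,1)$. Let $\mu=\pi_H$. Up to scaling, the original model has $\mu=\tau=\frac12$.

\begin{theorem}\label{thm:original}
In the original model $A=\frac1{2p}$ and
$$V=\max\Big\{\frac1{2p},\ \frac12+p(1-p)\Big\}.$$
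In particular, $V>A$ if and only if $p>1/\sqrt2$.
\end{theorem}

The value of $A$ agrees with \cite[Theorem 3]{AKS17}. For general signals, let $\rho(\mu,\tau)$ be the supremum of $V/A$ over all two-state environments with prior $\mu$ and price $\tau$. Put
$$\kappa=\frac{1-\tau}{\tau},\qquad K=\frac{1-\mu}{\kappa\mu},$$
$$T(a)=\frac{1+\kappa Ka}{Ka^{1-\tau}}-\kappa,\qquad F(a,T)=\frac{\kappa(1-a)(T-1)}{(T-a)(T+\kappa)}.$$

\begin{theorem}\label{thm:two}
For all $\mu,\tau\in(0,1)$,
\begin{equation}\label{eq:rho}
\rho(\mu,\tau)=1+\sup\{F(a,T(a)):\ 0<a<1,\ T(a)>1\}.
\end{equation}
Consequently,
$$\sup_\mu\rho(\mu,\tau)=\lim_{\mu\to0}\rho(\mu,\tau)=\frac{2}{1+\sqrt\tau}$$
and
$$\rho(\tfrac12,\tfrac12)=1+\max_{0\le b\le1}\frac{b(1-b)(1-b^2)}{(1+b^2)^2}\approx1.161.$$
\end{theorem}

\subsubsection*{Proof Outline of Theorems \ref{thm:original} and \ref{thm:two}}
Whether a type accepts an allocation depends only on its risk $t=x_L/x_H$. Let $\mu h(t)$ be the sales per unit of $x_H$ at risk $t$. A threshold picks the best $t\le1$. A general mechanism may use several risks whose average is at most $1$, and so it can also sell at a high risk to very optimistic types. These types would accept every smaller risk as well. The performance of the threshold therefore limits how many of them there are, and this yields an affine function that lies above $h$. The bound is attained by making $h$ constant on an interval $[a,1]$ and placing all remaining types at the single point $T(a)$.

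\subsection{Many States}

For $k\ge2$ and $0<a\le1$ define
$$\Phi_k(a)=a\big(k-(k-1)a^{1/(k-1)}\big).$$
As $k$ grows, $\Phi_k(a)$ increases to $a(1+\ln\frac1a)$.

\begin{theorem}\label{thm:many}
Every environment with $d$ states, $m$ signals and monotone likelihood ratios satisfies
$$V\le\Phi_k(A),\qquad\text{where }k=\min\{d,m\}.$$
Conversely, for every $k\ge2$ and $a\in(0,1)$ there is a sequence of such environments, with $d=m=k$, along which $A\to a$ and $V\to\Phi_k(a)$.
\end{theorem}

Letting $a\to0$ shows that the supremum of $V/A$ is $k$. The difference $\Phi_k(a)-a$ is largest at $a=(1-\frac1k)^{k-1}$. Hence the supremum of $V-A$ is $(1-\frac1k)^k$, which increases from $\frac14$ to $\frac1e$.

\subsubsection*{Proof Outline of Theorem \ref{thm:many}}
Some optimal mechanism sells after at most $k$ announcements. In the plane of types and states, its sales are bounded by a staircase made of $k$ rectangles, each of which a threshold could sell on its own. Monotone likelihood ratios imply that the rectangles overlap at least as much as they would if types and states were independent. The largest $k$-step staircase in the unit square under the hyperbola $xy=A$ has area $\Phi_k(A)$.

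For the converse we need all $k$ rectangles to be sold at once, although the announcements must share the good state that makes them attractive. We let the losses in the bad states grow geometrically. Each type can then be offered almost her whole rectangle, while all but the lowest use up only a tiny part of the good state.

\medskip
The ordering of the signals is essential.

\begin{theorem}\label{thm:unordered}
For every $C$ there is an environment with three states, without monotone likelihood ratios, with the following property. For all large $n$, some equilibrium of some mechanism has more than $C$ times the penetration of every equilibrium of every one-shot campaign.
\end{theorem}

\section{Finite populations}\label{sec:finite}

The upper bounds in Propositions \ref{prop:A} and \ref{prop:V} hold for every $n$. In the original model the improvement also appears in small populations. By \eqref{eq:lead}, the lead backer exceeds $\frac1{2p}$ exactly when $2p^2(1-\frac1n)>1$, and she then beats every one-shot campaign of every size. For $p=0.95$ three players suffice. For $p\ge1/\sqrt2$ her penetration is within $\frac1{4n}$ of the optimum over all mechanisms. Table \ref{tab} gives some values.

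\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$&$A$&lead backer, $n=10$&lead backer, $n=100$&$V$\\
\hline
$.55$&$.9091$&$.7228$&$.7450$&$.9091$\\
$.75$&$.6667$&$.6688$&$.6856$&$.6875$\\
$.85$&$.5882$&$.6148$&$.6262$&$.6275$\\
$.95$&$.5263$&$.5428$&$.5470$&$.5475$\\
\hline
\end{tabular}
\medskip
\caption{Market penetration in the original model}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:conc}

When a product either works or fails, and its price is not small relative to its value, the all-or-nothing threshold leaves little to be gained by redesigning the platform. When a product can fail in many ways, richer mechanisms may do much better. Our extremal examples for this case use widely spread values. It would be interesting to find the tight bound when the spread is limited.

In the original model, extra sales come at the expense of correctness. If the product is supplied with probabilities $x$ and $y$ in states $H$ and $L$, then penetration is at most $\frac{x+y}2$, while the correctness index of \cite{AKS17} is $\frac{x+1-y}2$. The two indices therefore sum to at most $\frac32$ in every mechanism. The limits $\frac1{2p}$ and $\frac{3p-1}{2p}$ found in \cite{AKS17} sum to exactly $\frac32$. Any gain over the first thus forces at least an equal loss relative to the second.

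We have assumed a single given price, a platform that commits to its rules, and no minimal scale of production. A fixed production cost would restrict the mechanisms that sell to few consumers after bad news, and we leave its effect open.

\appendix
\section{Proofs}\label{sec:proofs}

Let $e_d$ be the allocation that equals $1$ in state $d$ and $0$ elsewhere. A \emph{cutoff allocation} has the form $(0,\dots,0,y,1,\dots,1)$ with $y\in[0,1]$. These allocations form an increasing path from $0$ to $\one$. Along this path $u_c$ rises strictly while the good states are filled, and then falls strictly.

Let $w^c$ be the largest cutoff allocation with $u_c(w^c)\ge0$. It equals $1$ on the good states and is positive on some bad state. Either $w^c=\one$ or $u_c(w^c)=0$. Moreover, $w^c$ depends continuously on $f$.

\begin{lemma}\label{lem:mlr}
\begin{enumerate}
\item[(a)] For $s<t$ there is $\ell>0$ such that $u_t(x)\ge\ell u_s(x)$ for all $x\ge0$.
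\item[(b)] If $x\in[0,1]^d$ and $u_c(x)\ge0$, then $r_s(x)\le r_s(w^c)$ for all $s\ge c$. Hence $A=\max_cR_c(w^c)$.
\item[(c)] The ratio $r_s(w^c)/r_s(\one)$ is nondecreasing in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell_\omega=f(t|\omega)/f(s|\omega)$, and let $\ell$ be its value at the lowest good state. Then $v_\omega(\ell_\omega-\ell)\ge0$ for all $\omega$. Multiply by $\pi_\omega f(s|\omega)x_\omega$ and sum.

(b) We may assume $w^c\ne\one$, so $u_c(w^c)=0$. Let $j$ be the lowest state with $w^c_j>0$. This state is bad. On the bad states, $\beta_\omega=f(s|\omega)/(f(c|\omega)|v_\omega|)$ is increasing. The coefficient of $x_\omega$ in $r_s+\beta_ju_c$ is positive if $\omega$ is good, and has the sign of $\beta_\omega-\beta_j$ if $\omega$ is bad. So $w^c$ maximizes this linear function on $[0,1]^d$, and
$$r_s(x)\le r_s(x)+\beta_ju_c(x)\le r_s(w^c)+\beta_ju_c(w^c)=r_s(w^c).$$

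(c) The ratio is the posterior expectation, given $s$, of the nondecreasing function $\omega\mapsto w^c_\omega$. The posteriors increase with $s$ in the likelihood ratio order, and hence in first-order stochastic dominance. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:A}}

For $\alpha\in[0,m)$, let $\sigma^\alpha$ be the strategy under which type $s$ pledges with probability $\min\{1,\max\{0,s-\alpha\}\}$. The lowest type that ever pledges is $c(\alpha)=\lfloor\alpha\rfloor+1$. Let $\gamma_\omega(\alpha)$ be the probability of a pledge in state $\omega$. It is continuous and decreasing in $\alpha$, with $\gamma_\omega(0)=1$. For $\alpha>0$ the strategy is nondecreasing and nonconstant in $s$, so
\begin{equation}\label{eq:gamma}
0<\gamma_1(\alpha)<\dots<\gamma_d(\alpha)<1.
\end{equation}
When the others play $\sigma^\alpha$ in $\Gamma(B,n)$, a pledge induces the allocation
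$$x_\omega(\alpha)=Pr\big(Bin(n-1,\gamma_\omega(\alpha))\ge B-1\big).$$

\begin{lemma}\label{lem:exist}
If $u_{c(\alpha_0)}(x(\alpha_0))\ge0$, then $\sigma^{\alpha^*}$ is a symmetric equilibrium of $\Gamma(B,n)$ for some $\alpha^*\le\alpha_0$.
\end{lemma}

\begin{proof}
Let $\alpha^*$ be the infimum of the set of $\alpha\in[0,\alpha_0]$ with $u_{c(\alpha)}(x(\alpha))\ge0$. Since $c(\cdot)$ is right-continuous and $x(\cdot)$ is continuous, $\alpha^*$ belongs to this set. By Lemma \ref{lem:mlr}(a), every type that pledges with positive probability weakly prefers to pledge.

The types that opt out with positive probability are those with $s\le\lceil\alpha^*\rceil$. If $\alpha^*=0$ there are none. Otherwise, for $\alpha$ slightly below $\alpha^*$ we have $c(\alpha)=\lceil\alpha^*\rceil$ and $u_{c(\alpha)}(x(\alpha))<0$. Hence $u_{\lceil\alpha^*\rceil}(x(\alpha^*))\le0$. By Lemma \ref{lem:mlr}(a), all these types weakly prefer to opt out. \qed
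\end{proof}

\noindent\textbf{Upper bound.} Fix an equilibrium of a one-shot campaign and a player who sometimes pledges. Let $x$ be the allocation induced by her pledge, and let $c$ be her lowest type that pledges with positive probability. Then $u_c(x)\ge0$, so she buys with probability at most $R_c(x)\le A$. Average over the players.

\medskip\noindent\textbf{Attainment.} Choose $c$ with $R_c(w^c)=A$, and let $j$ be the lowest state with $w^c_j>0$. Fix $\delta\in(0,1)$, and obtain $w$ from $w^c$ by multiplying coordinate $j$ by $1-\delta$. Then $0<w_j<1$, and $u_c(w)>0$ because $j$ is bad.

Let $\alpha_0=c-1+\delta$ and $B_n=\lceil n\gamma_j(\alpha_0)+\zeta\sqrt n\rceil$. By the Central Limit Theorem we can choose $\zeta$ so that $x_j(\alpha_0)\to w_j$. By \eqref{eq:gamma} and the Law of Large Numbers, $x(\alpha_0)\to w$. For large $n$, Lemma \ref{lem:exist} therefore gives an equilibrium with $\alpha^*\le\alpha_0$.

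Lowering $\alpha$ raises both the pledge probabilities and $x(\alpha)$. So the penetration of this equilibrium is at least $(1-\delta)R_c(x(\alpha_0))$, whose limit is at least $(1-\delta)^2A$. Since $\delta$ is arbitrary, a diagonal choice of thresholds completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:V}}

\noindent\textbf{Upper bound.} Fix an equilibrium and a player. Let $x^s$ be the allocation induced by the possibly mixed plan of her type $s$, and let $x^0=0$. She buys with probability $\sum_sr_s(x^s)$. She can opt out or imitate another type, so
\begin{equation}\label{eq:IC}
u_t(x^t)\ge u_t(x^s)\qquad\text{for }0\le s<t\le m.
\end{equation}
In the spirit of \cite{GS19}, we turn these allocations into nested intervals.

\emph{Step 1.} Call an allocation \emph{packed} if its restriction to the bad states has the form $(0,\dots,0,y,1,\dots,1)$ and its restriction to the good states has the form $(1,\dots,1,y',0,\dots,0)$. By continuity there is a packed allocation $\hat x^s$ whose bad part and good part each contribute to $u_s$ exactly what those of $x^s$ do. Put
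$$\Delta_\omega=\pi_\omega f(s|\omega)v_\omega(\hat x^s_\omega-x^s_\omega).$$
Within each of the two blocks of states, the $\Delta_\omega$ sum to zero. Also, each block has a state $j$ such that $\Delta_\omega\ge0$ for $\omega<j$ and $\Delta_\omega\le0$ for $\omega>j$. So if $\phi$ is nonincreasing on a block, the sum over that block satisfies $\sum\Delta_\omega\phi_\omega=\sum\Delta_\omega(\phi_\omega-\phi_j)\ge0$.

Taking $\phi_\omega=1/v_\omega$ gives $r_s(\hat x^s)\ge r_s(x^s)$. Taking $\phi_\omega=-f(t|\omega)/f(s|\omega)$ gives $u_t(\hat x^s)\le u_t(x^s)$ for $t>s$. Thus packing preserves \eqref{eq:IC} and does not lower sales, and we may assume that every $x^s$ is packed.

\emph{Step 2.} Let $z^s$ be the coordinatewise maximum of $x^0,\dots,x^s$, and let $y^s=z^s-z^{s-1}$. Then $y^s\ge0$ and $\sum_sy^s\le\one$. We claim that $u_s(y^s)\ge0$. The bad parts of packed allocations are totally ordered, and so are their good parts.

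If the bad part of $x^s$ is at most that of $z^{s-1}$, then $y^s$ vanishes on the bad states and the claim holds. Otherwise $z^s$ has the same bad part as $x^s$ and a weakly larger good part. In addition, some $x^t$ with $t<s$ has the same good part as $z^{s-1}$ and a weakly smaller bad part. By \eqref{eq:IC},
$$u_s(z^s)\ge u_s(x^s)\ge u_s(x^t)\ge u_s(z^{s-1}),$$
which proves the claim. Hence $\sum_sr_s(x^s)\le\sum_sr_s(z^s)=\sum_cR_c(y^c)\le V$. Average over the players.

\medskip\noindent\textbf{Attainment.} If $u_1(\one)\ge0$, it is an equilibrium for all players to pledge or buy regardless of their signals. So assume $u_1(\one)<0$. Let $\nu=\lceil\sqrt n\rceil$ and $\alpha_0=m-1$. Choose $\beta$ strictly between $\gamma_{d-1}(\alpha_0)$ and $\gamma_d(\alpha_0)$, and let the pilot be $\Gamma(\lceil\beta\nu\rceil,\nu)$. In this game $x(\alpha_0)\to e_d$, so for large $n$ Lemma \ref{lem:exist} gives an equilibrium with parameter $\alpha^*_n\le\alpha_0$.

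Choose $\alpha_1\in(0,1)$ with $\gamma_1(\alpha_1)>\beta$. Uniformly in $\alpha\le\alpha_1$ we have $x(\alpha)\to\one$, so for large $n$ type $1$ would lose by pledging against such a profile. Therefore $\alpha^*_n\in[\alpha_1,\alpha_0]$ for large $n$. On this compact interval the numbers in \eqref{eq:gamma} are uniformly separated. Let $\hat\omega$ be the state for which $\gamma_{\hat\omega}(\alpha^*_n)$ is nearest to the observed share of pledges. By Chebyshev's inequality, $Pr(\hat\omega=\omega\,|\,\omega)\to1$ in every state.

Take an optimal solution of \eqref{eq:V} and $\delta\in(0,1)$, and put
\begin{equation}\label{eq:strict}
\tilde y^c=(1-\delta)y^c+\tfrac\delta m e_d.
\end{equation}
This solution is feasible, has value at least $(1-\delta)V$, and satisfies $u_c(\tilde y^c)>0$ for all $c$. The platform announces $c$ with probability $\tilde y^c_{\hat\omega}$, and a blank with the remaining probability. Let the remaining players best-respond. Their choices do not affect the payoffs in the pilot, so we have an equilibrium.

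The probability of announcement $c$ in state $\omega$ tends to $\tilde y^c_\omega$. By Lemma \ref{lem:mlr}(a), for large $n$ all types $s\ge c$ strictly prefer to buy after this announcement. The penetration is thus at least $(1-\delta)V-o(1)$, and $\delta$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:original}}

We begin with notation for an arbitrary two-state environment. Define the \emph{tolerance} of type $s$ by $z_s=f(s|H)/(Kf(s|L))$. Then $u_s(x)\ge0$ if and only if $x_L\le z_sx_H$. For $t\ge0$ let
$$G(t)=Pr(z_s\ge t\,|\,H),\qquad g(t)=K\,Pr(z_s\ge t\,|\,L),\qquad h(t)=G(t)+\kappa t\,g(t).$$
Recall that $1-\mu=\mu\kappa K$. So an allocation with $x_H>0$ and $x_L=tx_H$, taken by all types that accept it, yields sales $\mu x_Hh(t)$.

\begin{lemma}\label{lem:h}
Let $\bar h=\max_{0\le t\le1}h(t)$. Then $A=\mu\bar h$. If $\ell$ is an affine function with nonnegative coefficients and $h\le\ell$ on $[0,\infty)$, then $V\le\mu\ell(1)$.
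\end{lemma}

\begin{proof}
By Lemma \ref{lem:mlr}(b), the maximum in \eqref{eq:A} is attained with $x_H=1$. This gives the first claim. In \eqref{eq:V}, every nonzero $y^c$ has $y^c_H>0$. Writing $t_c=y^c_L/y^c_H$ and $\ell(t)=\ell_0+\ell_1t$, the objective is at most
$$\mu\sum_cy^c_H\,\ell(t_c)=\mu\Big(\ell_0\sum_cy^c_H+\ell_1\sum_cy^c_L\Big)\le\mu\ell(1).$$
This gives the second claim. \qed
\end{proof}

In the original model $\kappa=K=1$, and the tolerances are $r=\frac{1-p}p$ and $1/r$. Thus
$$h(t)=\begin{cases}1+t&\text{if }0\le t\le r,\\ p+(1-p)t&\text{if }r<t\le1/r,\\ 0&\text{if }t>1/r.\end{cases}$$
We have $h(r)=1/p$, $h(1)=1$ and $h(1/r)=2p$. So $A=\frac1{2p}$.

If $2p^2\le1$, the constant $1/p$ lies above $h$, and $V=\frac1{2p}$. If $2p^2>1$, let $\ell$ be the line through $(r,1/p)$ and $(1/r,2p)$. Its slope is $(1-p)\frac{2p^2-1}{2p-1}\in(0,1)$, so it lies above $h$ on all three pieces. Since $1-r=\frac{2p-1}p$,
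$$\ell(1)=\frac{1+(1-p)(2p^2-1)}p=1+2p(1-p).$$
Hence $V\le\frac12+p(1-p)$. The reverse inequality follows from \eqref{eq:lead} and Proposition \ref{prop:V}. Finally, $\frac12+p(1-p)-\frac1{2p}=\frac{(1-p)(2p^2-1)}{2p}$, so in both cases $V$ is the stated maximum. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Let $F^*$ be the supremum in \eqref{eq:rho}. The function $T(\cdot)$ is continuous and tends to infinity as $a\to0$, so $F^*>0$. For $T>1$, the function $F(a,T)$ is decreasing in $a\in[0,1]$.

\medskip\noindent\textbf{Upper bound.} We have $h(t)\le1+\kappa Kt$ for all $t$, with equality for small $t$. So $\bar h=1+\kappa Ka$ for some $a\in(0,1]$, and
\begin{equation}\label{eq:line1}
h(t)\le\bar h+\kappa K(t-a)\qquad\text{for all }t\ge0.
\end{equation}
If $a=1$ then $A=1=V$. Assume $a<1$.

\emph{Step 1: a bound on $g(1)$.} Let
$$D(t)=\bar h-G(t)+tg(t)=\bar h-K\,E\big[\max\{z_s-t,0\}\,|\,L\big].$$
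This function is continuous and piecewise linear. It satisfies $D(0)=\kappa Ka$, and $D'=g\le K$ away from its kinks. Since $1+\kappa=1/\tau$, we get $D(a)\le Ka/\tau$.

On $[0,1]$ the inequality $h(t)\le\bar h$ reads $tg(t)\le\tau D(t)$. Hence $D(t)t^{-\tau}$ is nonincreasing on $(0,1]$, and
\begin{equation}\label{eq:g1}
g(1)\le\tau D(1)\le\tau D(a)a^{-\tau}\le Ka^{1-\tau}=\frac{\bar h}{T(a)+\kappa}.
\end{equation}

\emph{Step 2: a bound on $h(t)$ for $t>1$.} We have $G(t)\ge tg(t)$ and $G(t)+\kappa g(t)\le h(1)\le\bar h$. Therefore
$$g(t)\le\frac{\bar h}{t+\kappa}\qquad\text{and}\qquad h(t)\le\bar h+\kappa(t-1)g(t).$$
Let $T=\max\{t,T(a)\}$. Together with \eqref{eq:g1}, the first inequality gives $g(t)\le\bar h/(T+\kappa)$. Since $\frac{t-1}{t-a}\le\frac{T-1}{T-a}$, the second then gives
$$h(t)\le\bar h+\bar h\,\frac{t-a}{1-a}\,F(a,T).$$
There is $a'\in(0,a]$ with $T(a')=T$, and so $F(a,T)\le F(a',T(a'))\le F^*$. As $h\le\bar h$ on $[a,1]$, we obtain
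\begin{equation}\label{eq:line2}
h(t)\le\bar h+\frac{\bar hF^*}{1-a}(t-a)\qquad\text{for all }t\ge a.
\end{equation}

\emph{Step 3.} Let $\ell$ be the line through $(a,\bar h)$ whose slope is the smaller of the slopes in \eqref{eq:line1} and \eqref{eq:line2}. It lies above $h$ on $[a,\infty)$ by the two inequalities, and on $[0,a]$ by \eqref{eq:line1}. In particular $\ell(0)\ge1$. By Lemma \ref{lem:h},
$$V\le\mu\ell(1)\le\mu\bar h(1+F^*)=(1+F^*)A.$$

\medskip\noindent\textbf{Tightness.} Fix $a\in(0,1)$ with $T=T(a)>1$. We first describe a signal with a continuum of values, identified with its tolerance $z$. In state $L$ let $z$ be supported on $[a,1]\cup\{T\}$, with
$$Pr(z\ge t\,|\,L)=(a/t)^{1-\tau}\quad\text{for }t\in[a,1],\qquad Pr(z=T\,|\,L)=a^{1-\tau}.$$
In state $H$ let the law of $z$ have density $Kz$ with respect to this one. For $t\in[a,1]$,
$$G(t)=tg(t)+\int_t^Tg=Ka^{1-\tau}(T+\kappa-\kappa t^\tau).$$
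By the definition of $T(a)$ we have $G(a)=1$, so this is a probability distribution. On $[a,1]$ the function $h$ equals the constant $\bar h=Ka^{1-\tau}(T+\kappa)$, and on $[0,a)$ it is smaller. Also,
$$h(T)=\bar h\Big(1+\frac{\kappa(T-1)}{T+\kappa}\Big).$$
Consider two allocations, one with $x_H=\frac{T-1}{T-a}$ and $x_L=ax_H$, and one with $x_H=\frac{1-a}{T-a}$ and $x_L=Tx_H$. They sum to $\one$. All types accept the first, and type $T$ accepts the second. Their total sales are $\mu\bar h(1+F(a,T))$.

To obtain a finite environment, cut $[a,1]$ into $J$ intervals whose endpoints have ratio $a^{-1/J}$. Reveal only the interval that contains $z$, or the fact that $z=T$. The tolerance of each new signal lies inside its interval, so likelihood ratios are strictly monotone. The two allocations are accepted by the same players as before, so $V\ge\mu\bar h(1+F(a,T))$.

A player whose new tolerance is at least $t$ has $z\ge ta^{1/J}$. Hence for $t\le1$ the new function $h_J$ satisfies $h_J(t)\le a^{-1/J}h(ta^{1/J})\le a^{-1/J}\bar h$. It follows that $V/A\ge a^{1/J}(1+F(a,T))$. Letting $J\to\infty$ proves \eqref{eq:rho}.

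\medskip\noindent\textbf{The constants.} Let $\chi=1/\sqrt\tau$, so that $\kappa=\chi^2-1$. For $T>1$,
$$\frac{T(T+\kappa)}{T-1}=(T-1)+\frac{\chi^2}{T-1}+1+\chi^2\ge(1+\chi)^2,$$
with equality at $T=1+\chi$. Therefore
$$1+F(a,T)\le1+F(0,T)\le1+\frac{\chi-1}{\chi+1}=\frac2{1+\sqrt\tau}.$$
As $\mu\to0$ we have $K\to\infty$, and so $a_0=K^{-1/(1-\tau)}\to0$. Since $T(a_0)=1+\kappa a_0^\tau-\kappa<1$, some $a<a_0$ has $T(a)=1+\chi$. Along these choices $F(a,T(a))\to F(0,1+\chi)$, so the bound is approached.

Finally, let $\mu=\tau=\frac12$ and $a=b^2$ with $0<b<1$. Then $T=T(a)$ satisfies
$$T-1=\frac{(1-b)^2}b,\qquad T+1=\frac{1+b^2}b,\qquad T-a=\frac{(1-b)(1+b^2)}b.$$
Substituting into $F$ gives the stated expression. Numerically, its maximum is at $b\approx0.308$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

\noindent\textbf{Upper bound.} Let $(y^c)$ be optimal in \eqref{eq:V}. Consider the linear program that maximizes $\sum_c\lambda_cR_c(y^c)$ subject to $\lambda\ge0$ and $\sum_c\lambda_cy^c\le\one$. Its value is $V$. It has $d$ constraints besides nonnegativity, so it has an optimal solution with at most $d$ nonzero coordinates. We may therefore assume that $y^c=0$ outside some set of $k$ indices $c_1<\dots<c_k$.

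Put $c_{k+1}=m+1$ and $G_j=Pr(s\ge c_j)$, so that $G_{k+1}=0$. Let $z^j=y^{c_1}+\dots+y^{c_j}$. By Lemma \ref{lem:mlr}(a), $u_{c_j}(z^j)\ge0$. Parts (b) and (c) of that lemma then give
\begin{align*}
V&=\sum_{j=1}^k\ \sum_{c_j\le s<c_{j+1}}r_s(z^j)\ \le\ \sum_{j=1}^k\ \sum_{c_j\le s<c_{j+1}}r_s(w^{c_j})\\
&\le\sum_{j=1}^k(G_j-G_{j+1})\frac{R_{c_j}(w^{c_j})}{G_j}.
\end{align*}
The last fraction is at most $a_j=\min\{1,A/G_j\}$, and $A\le a_1\le\dots\le a_k\le1$. Set $a_0=0$. Summing by parts and using $G_j\le A/a_j$,
$$V\le\sum_{j=1}^kG_j(a_j-a_{j-1})\le A\Big(k-\sum_{j=2}^k\frac{a_{j-1}}{a_j}\Big).$$
The $k-1$ ratios have product $a_1/a_k\ge A$. By the inequality of arithmetic and geometric means, their sum is at least $(k-1)A^{1/(k-1)}$. Hence $V\le\Phi_k(A)$.

\medskip\noindent\textbf{Tightness.} Let $\beta=a^{1/(k-1)}$. Let $(g_s)$ be the distribution on $\{1,\dots,k\}$ with $\sum_{s\ge c}g_s=\beta^{c-1}$, and let $t_s=\beta^{k-s}$. Then $t_1=a$, $t_k=1$, and
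\begin{equation}\label{eq:stair}
t_c\sum_{s\ge c}g_s=a\ \text{ for every }c,\qquad \sum_sg_st_s=(k-1)(1-\beta)a+a=\Phi_k(a).
\end{equation}
Fix $0<\eta<\min\{a,t_2-t_1\}$ and put $M=k/\eta^2$. Let $b_0=0$ and $b_{k-1}=1$, and let $b_j=t_{j+1}-\eta$ for $1\le j\le k-2$. Then $b_{s-1}+\eta\le t_s<b_s$ for every $s<k$.

Let $\Lambda$ be the continuous function on $[0,1]$ with $\Lambda(0)=0$ and slope $M^j$ on $[b_{j-1},b_j]$. Put $\Lambda_s=\Lambda(t_s)$ for $s<k$, and $\Lambda_k=M^k$. These numbers are increasing and satisfy $\Lambda_s\ge\eta M^s$. Let $Z=\sum_sg_s\Lambda_s$. The environment is as follows.
\begin{itemize}
\item For $1\le j\le k-1$, state $k-j$ has prior $(1-\eta)(b_j-b_{j-1})$, value $-M^j$, and signal distribution $(g_s)$.
\item State $k$ has prior $\eta$, value $(1-\eta)Z/\eta$, and signal distribution $(g_s\Lambda_s/Z)$.
\end{itemize}
Its likelihood ratios are weakly monotone. We make them strictly monotone at the end.

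For $t\in[0,1]$, let $q(t)$ be the allocation that vanishes in state $k$ and covers a fraction $t$ of the prior mass of the bad states, starting from the mildest. For $\lambda\in[0,1]$,
$$u_s\big(q(t)+\lambda e_k\big)=(1-\eta)g_s\big(\lambda\Lambda_s-\Lambda(t)\big).$$
Hence $w^c=q(t_c)+e_k$. By \eqref{eq:stair},
\begin{equation}\label{eq:exA}
\max_cR_c(w^c)=(1-\eta)a+\eta.
\end{equation}

Next let $t'_1=(1-\eta)a$, and let $t'_s=b_{s-1}$ for $s\ge2$. These numbers are increasing and satisfy $t'_s\ge t_s-\eta$. Define
$$y^1=q(t'_1)+(1-\eta)e_k,\qquad y^s=q(t'_s)-q(t'_{s-1})+\tfrac\eta k e_k\quad\text{for }s\ge2.$$
These vectors are nonnegative and their sum is at most $\one$. We have $u_1(y^1)=0$, because $\Lambda$ is linear on $[0,a]$. For $s\ge2$ we have $u_s(y^s)\ge0$, because
$$\tfrac\eta k\Lambda_s\ge\tfrac{\eta^2}kM^s=M^{s-1}\ge\Lambda(t'_s).$$
So this solution is feasible in \eqref{eq:V}. Counting only sales in bad states, its value is at least
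\begin{equation}\label{eq:exV}
(1-\eta)\sum_sg_st'_s\ge(1-\eta)(\Phi_k(a)-\eta).
\end{equation}

Now multiply $f(s|\omega)$ by $\exp(\xi s\omega)$, with $\xi>0$, and renormalize. The likelihood ratios become strictly monotone. As $\xi\to0$, Lemma \ref{lem:mlr}(b) and the continuity of $w^c$ show that $A$ tends to \eqref{eq:exA}. Modify $(y^s)$ as in \eqref{eq:strict}, with $\delta=\eta$. The constraints $u_s\ge0$ then hold strictly, so the solution remains feasible for small $\xi$. Its value tends to at least $1-\eta$ times the bound in \eqref{eq:exV}.

Let $\eta\to0$, with $\xi$ small enough for each $\eta$. Then $A\to a$ and $\liminf V\ge\Phi_k(a)$. By the upper bound, $V\to\Phi_k(a)$. \qed

\subsection{Proof of Theorem \ref{thm:unordered}}

We adapt the construction of \cite{HN19}. Two good states play the role of two goods, and the probability of buying in the bad state plays the role of the payment.

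Fix an integer $J\ge2$, and let $N=J^3$ and $\gamma=1/(12J^2)$. Take the $N$ points of the positive quadrant with radii $\frac12+\frac l{2J^2}$, for $1\le l\le J^2$, and angles $\frac1J,\frac2J,\dots,1$. List them as $q_1,\dots,q_N$ in order of nondecreasing radius, and put $q_0=0$. Then
\begin{equation}\label{eq:gap}
q_j\cdot(q_j-q_i)>\gamma\qquad\text{for }0\le i<j\le N.
\end{equation}
Indeed, if the radii differ, the left side exceeds $1/(4J^2)$. If they are equal, it exceeds $\frac14(1-\cos\frac1J)\ge1/(12J^2)$.

Let $\varepsilon=2^{-N}$, $g_j=2^{-j}/(1-\varepsilon)$ and $z_j=2^j\varepsilon q_j/\gamma\in\mathbb R^2$. The signals are $1,\dots,N$. The bad state $L$ has prior $1-\varepsilon$, value $-1$ and signal distribution $(g_j)$.

For $l=1,2$ put $Z_l=\sum_jg_jz_{j,l}$. The good state $H_l$ has prior $\varepsilon_l>0$, value $(1-\varepsilon)Z_l/\varepsilon_l$ and signal distribution $(g_jz_{j,l}/Z_l)$. We choose $\varepsilon_1+\varepsilon_2=\varepsilon$ so that the two values differ. The three signal distributions are distinct, since none of $z_{j,1}$, $z_{j,2}$ and their ratio is constant in $j$. Writing $x_H\in[0,1]^2$ for the good part of an allocation,
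$$u_j(x)=(1-\varepsilon)g_j(z_j\cdot x_H-x_L).$$

Consider an equilibrium of a one-shot campaign and a player who sometimes pledges. Let $x$ be the allocation induced by her pledge, and let $j$ be her lowest type that ever pledges. Then $x_L\le z_j\cdot x_H\le\sqrt2\cdot2^j\varepsilon/\gamma$. In state $L$ she pledges with probability at most $\sum_{i\ge j}g_i\le2^{1-j}$. So the penetration is at most
$$\varepsilon+2\sqrt2\,\varepsilon/\gamma\le(1+34J^2)\varepsilon.$$

Now consider the following mechanism. It asks $\lceil\sqrt n\rceil$ players for their signals and never sells to them, so truthful reports are best replies. From the reports it forms an estimate $\hat\omega$, which is correct with probability tending to $1$. Every other player either opts out or chooses one of the allocations $(x_L,x_H)=(2^j\varepsilon,q_j)$, and then buys with probability $x_{\hat\omega}$.

By \eqref{eq:gap}, $z_j\cdot(q_j-q_i)>2^j\varepsilon$ for $0\le i<j$. So for large $n$, type $j$ strictly prefers option $j$ to every earlier option and to opting out. Her best reply therefore has $x_L\ge2^j\varepsilon$. The penetration is at least
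$$(1-\varepsilon)\sum_jg_j2^j\varepsilon-o(1)=J^3\varepsilon-o(1).$$
It remains to choose $J$ with $J^3>C(1+34J^2)$. \qed

\end{document}
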